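\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ah}{\widehat{A}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{Stationary Spectral Misspecification Is a Second-Order Effect:\\ Minimax Rates for Learned Temporal Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network can be made aware of continuous time by composing it with a temporal kernel whose spectral distribution is learned. For this construction, Xu et al.\ (2021) bound the sampling error of the composed kernel by $\sqrt{(1+\delta)/n}$ over a divergence ball of radius $\delta$. PAC-Bayesian theory gives the better rate $\sqrt{D/n}$, where $D\asymp\log(1+\delta)$ is the Kullback--Leibler radius. We show that for stationary temporal kernels the error is of order $\sqrt{\min\{D,H\}/n}+D/n$, where $H$ is an entropy of the inputs that does not involve the kernel. When $H$ is finite, the root-$n$ rate therefore survives up to $\delta=e^{\sqrt n}$. The reason is that a distribution of finite entropy has few frequencies with a large Fourier transform, and only those frequencies contribute to the first-order error. For non-stationary kernels the rate is $\sqrt{\min\{D,H+D_\xi\}/n}+D/n$, where $D_\xi$ measures only the misspecification of the gap between the two frequencies of a feature. We prove that no estimator does better in the worst case. The upper bounds allow dependent observations. We also obtain a uniform central limit theorem and guarantees for frequencies that are trained on the data.
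\end{abstract}

\section{Introduction}
\label{sec:intro}

Sequence models see the order of events, but they need an additional mechanism to use the times at which the events occur. \citet{xu2021} provide one by multiplying the kernel of a hidden layer with a temporal kernel. The temporal kernel is represented by random Fourier features \citep{rahimi2007}, and its spectral distribution is learned by an invertible neural network (INN). The learned distribution $Q$ depends on the data and need not equal the true distribution $S$, so a consistency guarantee has to hold for many $Q$ at once. Their main result (Theorem~1 there) considers all $Q$ within a power divergence $\delta$ of $S$. It bounds the sampling error of the composed kernel by a quantity of order $\sqrt{(1+\delta)/n}$, plus a random feature term that depends on the input dimension and on the second moment of $Q$. The same rate in $n$ and $\delta$ appears in the work of \citet{sinha2016} on kernel alignment. The best general bound we know of is PAC-Bayesian \citep{lever2013,letarte2019}. It has order $\sqrt{D/n}$ on a Kullback--Leibler ball of radius $D\ge1$, and is thus logarithmic in $\delta$. In all these results, the size of the search space multiplies the leading $n^{-1/2}$ term.

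We show that this is avoidable. The earlier bounds on the sampling error use only that the features are bounded. Fourier features also satisfy Plancherel's identity, which limits the set of frequencies at which the data carry signal. Away from that set the sample kernel is a nearly degenerate U-statistic, and its fluctuations are of order $1/n$. As a result, the freedom to choose a stationary kernel costs $D/n$ rather than $\sqrt{D/n}$. The only requirement is that the inputs of the temporal kernel have finite entropy, and no smoothness is needed. Without this requirement our bound reduces to the PAC-Bayesian rate. Our contributions are the following.
\begin{itemize}
\item We prove a uniform error bound of order $\sqrt{\min\{D,H+D_\xi\}/n}+D/n$ for stationary and non-stationary temporal kernels, under independent or weakly dependent sampling (Theorem~\ref{thm:main}). A uniform central limit theorem follows when $D=o(\sqrt n)$ and the frequency gap is bounded.
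\item We prove a matching lower bound for all estimators, jointly in $n$, $D$, $H$ and $D_\xi$ (Theorem~\ref{thm:lower}). This determines the minimax rate on the divergence ball of \citet{xu2021}.
\item We replace their random feature term by one that is free of the dimension and of moments (Corollary~\ref{cor:ball}). For trained frequencies we give bounds that need no divergence constraint (Theorem~\ref{thm:trained} and Proposition~\ref{prop:shared}).
\end{itemize}

\section{Notations and Background}
\label{sec:background}

An observation $y=(x,t)$ consists of a feature vector $x\in\R^d$ and a time $t\in[0,t_{\max}]$. The input of the temporal kernel is $z\in\R^p$, which is either $z=[x,t]$ or $z=t$, and we assume $|z|\le R$. The neural network kernel is a fixed kernel $\Sigma(y,y')=\langle\psi(y),\psi(y')\rangle$, where $\psi$ is a measurable map into a separable real Hilbert space and $\|\psi\|^2\le M$. The observation may also carry a label in $\{\pm1\}$, and taking $\psi$ to be that label gives kernel-target alignment. The letter $C$ denotes universal constants whose value may change between occurrences.

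We observe $y_1,\dots,y_n$ with $n\ge2$. Let $P_n$ be their empirical measure and $P$ the average of their marginal laws. We assume that there is $\tau\ge1$ such that
\begin{equation}
\label{eq:conc}
\Pr\big(|\Phi-\E\Phi|\ge s\big)\le 2\exp\Big(-\frac{2s^2}{\tau nc^2}\Big),\qquad s>0,
\end{equation}
for every measurable $\Phi(y_1,\dots,y_n)$ that changes by at most $c$ when one argument is changed. Independent observations, the case treated by \citet{xu2021}, satisfy (\ref{eq:conc}) with $\tau=1$ \citep{mcdiarmid1989}. Uniformly ergodic Markov chains satisfy it with $\tau$ a constant multiple of the mixing time \citep{paulin2015}. We write $N=n/\tau$ for the effective sample size.

\subsection{The sample version of the neural-temporal kernel}

A non-stationary Fourier feature has two frequencies $\omega=(\omega_1,\omega_2)\in\R^{2p}$. After composition with the network it becomes
\[
F_\omega(y)=\tfrac12\big(e^{i\omega_1^\top z}+e^{i\omega_2^\top z}\big)\psi(y).
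\]
This takes values in the complexified Hilbert space, which we regard as a real Hilbert space under the real part of its inner product. Put $\mu_\omega=PF_\omega$ and
\[
\Ah(\omega)=\frac1{n(n-1)}\sum_{i\ne j}\langle F_\omega(y_i),F_\omega(y_j)\rangle,\qquad A(\omega)=\|\mu_\omega\|^2 .
\]
For a spectral distribution $Q$ on $\R^{2p}$, let $\Ah(Q)=\int\Ah\,dQ$ and $A(Q)=\int A\,dQ$. We call $Q$ \emph{stationary} if $\omega_1=\omega_2$ almost surely. If $Q_m$ is the empirical measure of $m$ frequencies drawn from $Q$, then $\Ah(Q_m)$ is exactly the statistic $\hat\Sigma_T^{(h)}(Q)$ of \citet{xu2021}. For fixed $Q$ and i.i.d.\ data its expectation is $A(Q)$.

Their divergence is $d_k(Q\|S)=\int(dQ/dS)^k\,dS-1$. For $k\le1$ it is never positive, so it imposes no constraint. For $k>1$, Jensen's inequality gives $\KL(Q\|S)\le\frac1{k-1}\log\int(dQ/dS)^{k-1}dQ$, and hence
\begin{equation}
\label{eq:renyi}
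d_k(Q\|S)\le\delta\quad\Longrightarrow\quad \KL(Q\|S)\le D_\delta:=\frac{\log(1+\delta)}{k-1}.
\end{equation}

\subsection{Difference between fresh and shared frequencies}
\label{sec:shared}

A supremum over $Q$ of $|\Ah(Q_m)-A(Q)|$ has a meaning only after we say how the frequencies for different $Q$ are related. Under reparameterization, one draws auxiliary samples $\zeta_1,\dots,\zeta_m$ independently of the data and uses the frequencies $g(\zeta_j)$. Let $Q^g$ be the law of $g(\zeta_1)$ and $Q^g_m$ the empirical measure of the $g(\zeta_j)$.

\begin{claim}
\label{claim:shared}
Let $z=t$ be i.i.d.\ uniform on $[0,1]$, let $\Sigma\equiv1$, and let the $\zeta_j$ be i.i.d.\ from the standard Gaussian distribution $S$ on $\R^2$. There is $c>0$ such that, with probability tending to one as $n,m\to\infty$, some diffeomorphism $g$ satisfies $Q^g=S$ and $|\Ah(Q^g_m)-A(S)|\ge c$.
\end{claim}

Appendix~\ref{app:background} contains the proof. Thus a divergence constraint alone cannot control shared frequencies, even at $\delta=0$. We therefore first bound $\Ah(Q)-A(Q)$ uniformly in $Q$, and then treat fresh, trained and shared frequencies separately.

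\section{Methodology}
\label{sec:method}

Our starting point is the decomposition of \citet{hoeffding1948}. Define the real function $f_\omega(y)=\langle\mu_\omega,F_\omega(y)\rangle$.

\begin{claim}
\label{claim:hoeffding}
For every sample and every $\omega$,
\[
\Ah(\omega)-A(\omega)=2(P_n-P)f_\omega+r_n(\omega),\qquad -\frac{8M}{n}\le r_n(\omega)\le2\|(P_n-P)F_\omega\|^2 .
\]
\end{claim}

The remainder has order $1/n$ at a fixed frequency, and a change of measure raises this to $D/n$. The same change of measure applied to the linear term would cost $\sqrt{D/n}$. However, $f_\omega$ contains the factor $\mu_\omega$, which is a Fourier transform of the data distribution and is small at most frequencies. We use this to bound the linear term over all stationary frequencies at once.

\subsection{The entropy bound for the first-order term}

Fix a subvector $v\in\R^r$ of $z$, with $r\geq1$, and a box $B$ containing its values. Define
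\begin{equation}
\label{eq:H}
H=\KL\big(P_v\,\|\,\mathrm{Unif}(B)\big)+r\log(er)\in[1,\infty],
\end{equation}
where $P_v$ is the law of $v$ under $P$. For $v=t$, the number $H-1$ measures how far the timestamps are from being uniform on the observation window.

Let $\nu\in\R^r$ consist of the coordinates of $\omega_1$ that multiply $v$, and let $\bar\nu\in\R^p$ be $\nu$ padded with zeros. We call $\nu$ the \emph{carrier} and $\xi=(\omega_1-\bar\nu,\omega_2-\bar\nu)$ the \emph{residual}. We identify $\omega$ with the pair $(\nu,\xi)$, so that
\[
F_{\nu,\xi}(y)=e^{i\nu^\top v}F_\xi(y).
\]
The main choice is $v=z$. Then $\xi=(0,\omega_2-\omega_1)$ is the frequency gap, which vanishes for stationary kernels. If $x$ is discrete, one can take $v=t$, and the residual then also contains the frequencies that act on $x$.

Let $\Ncal(\eps,\Gcal)$ be the smallest number of closed supremum-norm balls of radius $\eps$ that cover a class $\Gcal$.

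\begin{proposition}
\label{prop:entropy}
Let $M=1$. For every residual $\xi$ and every $0<\eps\le1$,
\[
\log\Ncal\big(\eps,\{f_{\nu,\xi}:\nu\in\R^r\}\big)\le\frac{13H}{\eps}.
\]
\end{proposition}

See Appendix~\ref{app:entropy} for the proof. The carrier ranges over the whole space, and the features $F_{\nu,\xi}$ themselves do not in general obey a uniform law of large numbers on this range. The square root of $1/\eps$ is integrable at zero, so chaining gives the rate $\sqrt{H/n}$ for the functions $f_{\nu,\xi}$, with no logarithmic loss.

\subsection{Consistency under a misspecified spectral distribution}

Write $Q_\xi$ and $S_\xi$ for the laws of the residual under $Q$ and $S$.

\begin{theorem}
\label{thm:main}
Fix a spectral distribution $S$ and $u\ge1$. With probability at least $1-e^{-u}$, the following holds for all spectral distributions $Q$ simultaneously. With $D=\KL(Q\|S)$ and $D_\xi=\KL(Q_\xi\|S_\xi)$,
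\begin{equation}
\label{eq:main}
\big|\Ah(Q)-A(Q)\big|\le CM\left(\sqrt{\frac{\min\{D,\,H+D_\xi\}+u}{N}}+\frac DN\right).
\end{equation}
In the bound on $A(Q)-\Ah(Q)$, the term $D/N$ can be omitted.
\end{theorem}

We prove the theorem in Appendix~\ref{app:main}. If $v=z$ and both distributions are stationary, then $D_\xi=0$, and the first term is at most $\sqrt{(H+u)/N}$ however large $D$ is. In particular, the sample version never underestimates $A(Q)$ by more than $CM\sqrt{(H+u)/N}$, over the set of \emph{all} stationary kernels. In the setting of \citet{xu2021} we obtain the following statement.

\begin{corollary}
\label{cor:ball}
Let $k>1$ and $u\ge1$. Let $Q$ be chosen from the data in any measurable way, subject to $d_k(Q\|S)\le\delta$. Given the data, draw $m$ independent frequencies from $Q$. With probability at least $1-3e^{-u}$,
\[
\big|\Ah(Q_m)-A(Q)\big|\le M\sqrt{\frac{2u}m}+CM\cdot
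\begin{cases}
\sqrt{\dfrac{D_\delta+u}{N}}&\text{for every }S,\\[3mm]
\sqrt{\dfrac{\min\{D_\delta,H\}+u}{N}}+\dfrac{D_\delta}N&\text{for stationary }S\text{ and }v=z.
\end{cases}
\]
\end{corollary}

\begin{example}
Take $k=2$, $M=1$ and a stationary kernel of time alone. Let the observations be i.i.d., with timestamps of finite entropy. At a fixed confidence level, the sampling error bounds have the following orders.
\begin{center}
\upshape
\begin{tabular}{lccc}
\toprule
& $\delta\ge1$ & $\delta=n$ & $\delta=e^{\sqrt n}$\\
\midrule
\citet{xu2021} & $\sqrt{\delta/n}$ & trivial & trivial\\
\citet{letarte2019} with (\ref{eq:renyi}) & $\sqrt{\log(1+\delta)/n}$ & $\sqrt{(\log n)/n}$ & $n^{-1/4}$\\
Theorem~\ref{thm:main} & $n^{-1/2}+\log(1+\delta)/n$ & $n^{-1/2}$ & $n^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

Below the threshold $D\asymp\sqrt n$, a single Gaussian process describes the error for all learned kernels.

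\begin{corollary}
\label{cor:clt}
Let the observations be i.i.d.\ with $H<\infty$, and let $\Omega=\{\omega:|\xi|\le b\}$ for a fixed $b\ge0$. The process $\mathbb G_n(\omega)=2\sqrt n\,(P_n-P)f_\omega$ converges weakly in $\ell^\infty(\Omega)$ to a tight centered Gaussian process. If $\Qcal_n$ are sets of distributions on $\Omega$ with $\sup_{Q\in\Qcal_n}\KL(Q\|S)=o(\sqrt n)$, then
\[
\sup_{Q\in\Qcal_n}\Big|\sqrt n\big(\Ah(Q)-A(Q)\big)-\int\mathbb G_n\,dQ\Big|\to0\quad\text{in probability.}
\]
\end{corollary}

\subsection{Trained frequencies and reparameterization}

When the auxiliary samples are kept fixed during training, the network uses an atomic spectral distribution whose atoms depend on the data. Its divergence from a continuous $S$ is infinite. The next result needs no reference distribution. Put $L(w)=p\log(e+R|w|)$.

\begin{theorem}
\label{thm:trained}
Let $u\ge1$. With probability at least $1-e^{-u}$, for all $\omega\in\R^{2p}$,
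\[
\big|\Ah(\omega)-A(\omega)\big|\le CM\left(\sqrt{\frac{\min\{L(\omega),\,H+L(\xi)\}+u}{N}}+\frac{L(\omega)}N\right).
\]
On the same event, (\ref{eq:main}) holds for every $Q$ with $D$ replaced by $\int L(\omega)\,dQ$ and $D_\xi$ replaced by $\int L(\xi)\,dQ$.
\end{theorem}

If $Q$ has second moment $\sigma^2$, then $\int L\,dQ\le p\log(e+R\sigma)$. So the second moment, which already appears in the bound of \citet{xu2021}, controls the sampling error without any divergence constraint.

For a stationary kernel of time alone, the frequency is a scalar and every INN is monotone. This rules out the behavior in Claim~\ref{claim:shared}, and we can bound the total error uniformly over all networks.

\begin{proposition}
\label{prop:shared}
Let $z=v=t$, and suppose that under $P$ the time has a density $\rho$ with $\chi:=t_{\max}\int\rho^2<\infty$. Let $\zeta_1,\dots,\zeta_m$ be i.i.d.\ real variables, and use the stationary frequencies $\omega_1=\omega_2=g(\zeta_j)$. For $u\ge1$, with probability at least $1-3e^{-u}$, every monotone $g:\R\to\R$ satisfies
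\[
\big|\Ah(Q^g_m)-A(Q^g)\big|\le CM\left(\sqrt{\frac{H+u}N}+\frac{\log(e+t_{\max}\sigma_g)}N+\chi\sqrt{\frac um}\right),
\]
where $\sigma_g^2$ is the second moment of the scalar frequency under $Q^g$.
\end{proposition}

Both results are proved in Appendix~\ref{app:trained}.

\section{Related work}
\label{sec:related}

\textbf{Learning the spectral distribution.} \citet{sinha2016} optimize kernel alignment over a divergence ball and prove consistency with polynomial dependence on the radius. \citet{li2019} generate the frequencies with a neural network, and \citet{xu2021} use an INN for non-stationary temporal kernels. Uniform approximation of one fixed kernel by random features is a different problem, studied by \citet{sriperumbudur2015}.

\textbf{Change of measure and U-statistics.} The closest bound to ours is Theorem~3 of \citet{letarte2019}, which builds on \citet{lever2013}. The branch $\sqrt{D/n}$ of Theorem~\ref{thm:main} is their rate, and our change of measure is the standard PAC-Bayesian one. \citet{biggs2023} obtain a term $\KL/n$ in the separation rate of a two-sample test, whose statistic is degenerate under the null hypothesis. \citet{clemencon2008} use the Hoeffding decomposition to show that the degenerate part of a U-process is of lower order. The uniform bounds of \citet{liu2020} and \citet{ni2024} for kernel statistics contain the complexity of the class in the leading term. Uniform-in-bandwidth results for integral functionals of a density \citep{gine2008} are a precedent for a linear term that is insensitive to the kernel, within a one-parameter family.

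\textbf{Large Fourier coefficients.} That entropy limits the large spectrum of a density is the idea behind Chang's lemma \citep{chang2002,impagliazzo2014}. We need only a volume bound, which follows from truncation and Plancherel's identity. \citet{neumann2009} control the empirical characteristic function on the whole line using a logarithmic weight. In Proposition~\ref{prop:entropy} the weight is the unknown Fourier transform itself, and no rate of decay is assumed for it.

To our knowledge, the removal of the divergence from the leading term, the separate role of the frequency gap, and the matching lower bound are new.

\section{Lower Bounds and Optimality}
\label{sec:lower}

We now show that each term of (\ref{eq:main}) is necessary, already for a kernel of time alone. Let $z=v=t\in B=[0,2]$ and $\Sigma\equiv M$, and let the observations be i.i.d. We write $\omega=(\nu,\nu+\xi)$ with scalar $\nu$ and $\xi$.

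Fix $a\in(0,1]$ and $\beta>1$. We say that a distribution on $\R$ has \emph{polynomial tails} if it has a density that is at least $a(1+|w|)^{-\beta}$ at every $w$. For suitable $a$ and $\beta$, this covers the Mat\'ern spectral densities and the spectral density of the stable second-order system that motivates \citet{xu2021}.

\begin{theorem}
\label{thm:lower}
There are $c,D_0>0$, depending only on $a$ and $\beta$, with the following property. Let $S=S_\nu\otimes S_\xi$, where $S_\nu$ has polynomial tails, and let $\bar D,\bar H\ge D_0$. Suppose that either
\begin{itemize}
\item[(i)] $S_\xi$ is the point mass at zero and $\bar D_\xi=0$, or
\item[(ii)] $S_\xi$ has polynomial tails and $D_0\le\bar D_\xi\le\bar D$.
\end{itemize}
Let $\Qcal=\{Q:\ dQ/dS\le e^{\bar D},\ dQ_\xi/dS_\xi\le e^{\bar D_\xi}\}$. For every $n\ge2$ and every estimator $(\widetilde A(Q))_{Q\in\Qcal}$, there is a distribution $P$ with $H\le\bar H$ under which, with probability at least $1/4$,
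\[
\sup_{Q\in\Qcal}\big|\widetilde A(Q)-A(Q)\big|\ge cM\min\left\{1,\ \sqrt{\frac{\min\{\bar D,\bar H+\bar D_\xi\}}n}+\frac{\bar D}n\right\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Every $Q\in\Qcal$ has $D\le\bar D$ and $D_\xi\le\bar D_\xi$, so Theorem~\ref{thm:main} matches this bound up to a constant factor.

\textbf{The minimax rate on a divergence ball.} For $k>1$, the ball $d_k(Q\|S)\le\delta$ contains every $Q$ with $dQ/dS\le e^{D_\delta}$. Together with (\ref{eq:renyi}), this shows that for $D_0\le D_\delta\le n$ the minimax error on the ball has order
\[
M\Big(\sqrt{\min\{D_\delta,\bar H\}/n}+D_\delta/n\Big)\ \text{ in case (i)},\qquad M\sqrt{D_\delta/n}\ \text{ in case (ii)}.
\]
For fixed $k$ and $\bar H$, uniform consistency is thus possible exactly when $\log(1+\delta)=o(n)$. The root-$n$ rate is possible exactly when $\log(1+\delta)=O(\sqrt n)$ in case (i), and exactly when $\delta=O(1)$ in case (ii).

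\begin{remark}
The theorem of \citet{xu2021} is stated for every $k>0$ with a bound that does not depend on $k$, while its proof uses the exponent $2$. Taking $\delta=1$ and $k=1+(\log2)/n$ gives $D_\delta=n$, and Theorem~\ref{thm:lower} then shows that the error does not vanish. Some dependence on $k$ is therefore necessary.
\end{remark}

\section{Discussion}

The cost of learning a temporal kernel has two parts. Choosing the carrier frequency is a second-order cost whenever the corresponding inputs have finite entropy. Choosing the gap between the two frequencies is a first-order cost, even when the inputs have a bounded density. This suggests regularizing the gap more strongly than the carrier.

\textbf{Scope and limitation.} As in \citet{xu2021}, the network kernel is fixed, and the results concern the averaged composed kernel rather than the prediction risk of a trained network. When $H=\infty$, or when $D_\xi$ is comparable to $D$, our rate is the PAC-Bayesian one, and Theorem~\ref{thm:lower} shows that it cannot then be improved in the worst case. The lower bound is for independent data and spectral densities with polynomial tails, and lighter tails may allow faster rates. We do not claim optimality of the constants, of the term $r\log(er)$, or of the factor $\chi$. The paper is theoretical and reports no experiments.

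\appendix
\section{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

Dividing $\psi$ by $\sqrt M$, we assume $M=1$ throughout. Then $\|F_\omega\|\le1$, $|f_\omega|\le1$ and $|\Ah-A|\le2$. We also have
\begin{equation}
\label{eq:lip}
\|F_\omega-F_{\omega'}\|_\infty\le R|\omega-\omega'|,\qquad \|f_\omega-f_{\omega'}\|_\infty\le2R|\omega-\omega'|.
\end{equation}
In particular, suprema over frequencies can be taken over countable dense sets and are measurable.

\subsection{Supplementary material for Section~\ref{sec:background}}
\label{app:background}

\begin{proof}[Proof for Claim~\ref{claim:shared}]
We use rotations whose angle depends on the radius, as in \citet{hyvarinen1999}. For a smooth $\theta$ with compact support in $(0,\infty)$, the map that rotates $w\in\R^2$ by the angle $\theta(|w|)$ is a diffeomorphism that preserves $S$. The radii $|\zeta_j|$ are almost surely positive and distinct. So there are two such maps $g_\pm$ with $g_\pm(\zeta_j)=(s_j,\pm s_j)$ for all $j$, where $s_j=|\zeta_j|/\sqrt2$.

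Let $\varphi$ be the characteristic function of $t$. Then $A(s,s)=|\varphi(s)|^2$ and $A(s,-s)=(\operatorname{Re}\varphi(s))^2$. By the law of large numbers,
\[
A(Q_m^{g_+})-A(Q_m^{g_-})=\frac1m\sum_{j=1}^m\Big(\frac{1-\cos s_j}{s_j}\Big)^2\to c_0>0 .
\]
Given the $\zeta_j$, each $\Ah(Q_m^{g_\pm})$ is a U-statistic with a kernel bounded by one. Its mean is $A(Q_m^{g_\pm})$ and its variance is at most $C/n$. The two statistics therefore differ by at least $c_0/2$ with probability tending to one. On that event, one of them is at least $c_0/4$ away from $A(S)$.
\end{proof}

\subsection{Supplementary material for Section~\ref{sec:method}}

\subsubsection{Proof for Claim~\ref{claim:hoeffding}}

\begin{proof}
Put $G_i=F_\omega(y_i)-\mu_\omega$, so that $\|G_i\|\le2$. Expanding $\langle\mu_\omega+G_i,\mu_\omega+G_j\rangle$ and averaging over $i\ne j$ gives the identity, with
\[
r_n(\omega)=\frac{\sum_{i\ne j}\langle G_i,G_j\rangle}{n(n-1)}=\frac n{n-1}\|(P_n-P)F_\omega\|^2-\frac{\sum_i\|G_i\|^2}{n(n-1)} .
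\]
The two bounds follow from $n/(n-1)\le2$ and $4/(n-1)\le8/n$.
\end{proof}

\subsubsection{Proof for Proposition~\ref{prop:entropy}}
\label{app:entropy}

\begin{proof}
Assume $H<\infty$. Translating $v$ in the factor $e^{i\nu^\top v}$ multiplies $F_{\nu,\xi}$ and $\mu_{\nu,\xi}$ by the same complex number of modulus one, which leaves $f_{\nu,\xi}$ unchanged. Rescaling the coordinates of $v$ only reparameterizes $\nu$. Neither operation changes $H$, so we may assume $B=[0,1]^r$.

Let $\rho$ be the density of $v$. Since $s\log s\ge-1/e$, we have $\int\rho\log_+\rho\le\int\rho\log\rho+1/e\le H$. Write $\mu(\nu)=P[e^{i\nu^\top v}F_\xi]$ and $f_\nu=f_{\nu,\xi}$. Then
\begin{equation}
\label{eq:three}
\|f_\nu\|_\infty\le\|\mu(\nu)\|,\qquad\|\mu(\nu)-\mu(\nu')\|\le r|\nu-\nu'|_\infty,\qquad\|f_\nu-f_{\nu'}\|_\infty\le2r|\nu-\nu'|_\infty .
\end{equation}

We first bound the volume of the set where $\mu$ is large. Let $T=e^{4H/\eps}$ and
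\[
\mu_T(\nu)=P\big[e^{i\nu^\top v}F_\xi\,\mathbf 1\{\rho(v)\le T\}\big]=\int e^{i\nu^\top v}\,\bar F(v)\rho(v)\mathbf 1\{\rho(v)\le T\}\,dv ,
\]
where $\bar F(v)$ is the conditional mean of $F_\xi$ given $v$ under $P$. Note that $\|\bar F\|\le1$. By Markov's inequality,
\[
\|\mu(\nu)-\mu_T(\nu)\|\le P(\rho(v)>T)\le H/\log T=\eps/4 .
\]
Plancherel's identity, applied to each coordinate in an orthonormal basis, gives
\[
\int\|\mu_T(\nu)\|^2d\nu\le(2\pi)^r\int\rho^2\,\mathbf 1\{\rho\le T\}\le(2\pi)^rT .
\]
Consequently
\begin{equation}
\label{eq:vol}
\operatorname{vol}\{\|\mu\|>\eps/2\}\le\operatorname{vol}\{\|\mu_T\|>\eps/4\}\le16\,\eps^{-2}(2\pi)^re^{4H/\eps}.
\end{equation}

Now take points $\nu_1,\dots,\nu_J$ in $\{\|\mu\|>\eps\}$ whose pairwise $\ell_\infty$ distances exceed $\eps/(2r)$. The cubes of side $\eps/(2r)$ centered at these points are disjoint. By (\ref{eq:three}) they lie in $\{\|\mu\|>\eps/2\}$. Hence (\ref{eq:vol}) gives
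\[
J\le16\,\eps^{-2}(4\pi r/\eps)^re^{4H/\eps}.
\]
Choose such a family with $J$ maximal. By (\ref{eq:three}), each $f_\nu$ with $\|\mu(\nu)\|>\eps$ is within $\eps$ of some $f_{\nu_j}$, and every other $f_\nu$ is within $\eps$ of zero. Finally,
\[
\log(J+1)\le\frac{4H}\eps+r\log(4\pi r)+r\log\frac1\eps+\log\frac{17}{\eps^2}\le\frac{4H}\eps+3H+\frac H\eps+\frac5\eps\le\frac{13H}\eps .\qedhere
\]
\end{proof}

\subsubsection{Proof for Theorem~\ref{thm:main} and Corollary~\ref{cor:ball}}
\label{app:main}

We need a form of Dudley's chaining bound for vector-valued functions that uses only (\ref{eq:conc}). The passage from scalars to vectors is the Gaussian proof of the little Grothendieck inequality \citep[see][]{pisier2012}.

\begin{lemma}
\label{lem:chain}
Let $\Gcal$ be a class of measurable maps into the unit ball of a separable real Hilbert space. Suppose that $K\ge1$ and $\log\Ncal(\eps,\Gcal)\le K/\eps$ for $0<\eps\le1$. Put $W=\sup_{G\in\Gcal}\|(P_n-P)G\|$ and $Y=N(W-\E W)^2/4$. Then
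\[
\E e^Y\le3\qquad\text{and}\qquad NW^2\le C(K+Y).
\]
\end{lemma}

\begin{proof}
If $\Phi$ has differences bounded by $2b/n$, then (\ref{eq:conc}) shows that $Y_\Phi=N(\Phi-\E\Phi)^2/(4b^2)$ satisfies $\Pr(Y_\Phi\ge s)\le2e^{-2s}$. Integrating this tail gives
\begin{equation}
\label{eq:Y}
\E Y_\Phi\le1,\qquad\E e^{Y_\Phi}\le3 .
\end{equation}
Taking $\Phi=W$ and $b=1$ proves the first assertion.

Consider next one function $G$ with $\|G\|_\infty\le b$. If $G$ is scalar, then $(P_n-P)G$ is centered, and (\ref{eq:Y}) gives $\E((P_n-P)G)^2\le4b^2/N$. If $G$ takes values in a finite-dimensional space, let $\gamma$ be a standard Gaussian vector in that space, and put $s_\gamma(y)=\|G(y)\|\operatorname{sign}\langle\gamma,G(y)\rangle$. Then $G(y)=\sqrt{\pi/2}\,\E_\gamma[\gamma\,s_\gamma(y)]$. The coordinates of $\gamma$ are orthonormal in $L^2$, so Bessel's inequality yields
\[
\|(P_n-P)G\|^2\le\frac\pi2\,\E_\gamma\big((P_n-P)s_\gamma\big)^2 .
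\]
Therefore $\E\|(P_n-P)G\|^2\le2\pi b^2/N$. Finite-dimensional projections and monotone convergence extend this bound to separable spaces.

For $J$ such functions, put $\Phi_j=\|(P_n-P)G_j\|$. By (\ref{eq:Y}) and Jensen's inequality, $\E\max_jY_{\Phi_j}\le\log(3J)$. Thus
\begin{equation}
\label{eq:max}
\E\max_{j\le J}\Phi_j\le\frac b{\sqrt N}\Big(\sqrt{2\pi}+2\sqrt{\log(3J)}\Big).
\end{equation}

Let $\pi_0G=0$. For $j\ge1$, let $\pi_jG$ be a point within $2^{-j}$ of $G$ in a minimal $2^{-j}$-cover. The series $G=\sum_{j\ge1}(\pi_jG-\pi_{j-1}G)$ converges uniformly. Its $j$th term has supremum norm at most $3\cdot2^{-j}$, and it ranges over at most $\exp(K2^{j+1})$ functions. By (\ref{eq:max}),
\[
\E W\le C\sum_{j\ge1}2^{-j}\sqrt{K2^j/N}\le C\sqrt{K/N}.
\]
The second assertion follows from $W\le\E W+2\sqrt{Y/N}$.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:main}]
We may assume $u\le N$, since otherwise the bounds follow from $|\Ah-A|\le2$. Define
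\[
V_\omega=\|(P_n-P)F_\omega\|,\qquad W_\xi=\sup_\nu|(P_n-P)f_{\nu,\xi}| .
\]
Apply Lemma~\ref{lem:chain} to the singleton $\{F_\omega\}$ and to the class in Proposition~\ref{prop:entropy}. If $H=\infty$, omit everything that concerns $W_\xi$. We obtain variables $Y_\omega$ and $Y'_\xi$, bounded and jointly measurable in the sample and the index, with
\[
NV_\omega^2\le C(1+Y_\omega),\qquad NW_\xi^2\le C(H+Y_\xi'),\qquad\E e^{Y_\omega}\le3,\qquad\E e^{Y'_\xi}\le3 .
\]
By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-u}$ both $\int e^{Y_\omega}dS$ and $\int e^{Y'_\xi}dS_\xi$ are at most $6e^u$. This event does not depend on $Q$. The Donsker--Varadhan inequality states that $\int Y\,dQ\le\KL(Q\|S)+\log\int e^Y dS$ for bounded measurable $Y$. On our event it gives, for all $Q$,
\begin{equation}
\label{eq:VW}
\int V_\omega^2\,dQ\le\frac{C(D+u)}N,\qquad\int W_\xi^2\,dQ_\xi\le\frac{C(H+D_\xi+u)}N .
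\end{equation}

Since $\|\mu_\omega\|\le1$, we have $|(P_n-P)f_\omega|\le\min\{V_\omega,W_\xi\}$. The Cauchy--Schwarz inequality and (\ref{eq:VW}) then give
\[
\int|(P_n-P)f_\omega|\,dQ\le C\sqrt{\frac{\min\{D,H+D_\xi\}+u}N}.
\]
By Claim~\ref{claim:hoeffding} and (\ref{eq:VW}),
\begin{equation}
\label{eq:rem}
-\frac8n\le\int r_n\,dQ\le\frac{C(D+u)}N .
\end{equation}
Both assertions follow, because $1/n\le u/N\le\sqrt{u/N}$.
\end{proof}

\begin{proof}[Proof for Corollary~\ref{cor:ball}]
Given the data, $\Ah(Q_m)$ is an average of $m$ independent variables in $[-1,1]$ with mean $\Ah(Q)$. By Hoeffding's inequality, $|\Ah(Q_m)-\Ah(Q)|\le\sqrt{2u/m}$ with probability at least $1-2e^{-u}$. We bound $|\Ah(Q)-A(Q)|$ by Theorem~\ref{thm:main} and (\ref{eq:renyi}). In the first case, $D_\delta/N\le\sqrt{D_\delta/N}$ when $D_\delta\le N$, and the bound is trivial otherwise. In the second case, $Q\ll S$ is stationary, so $D_\xi=0$.
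\end{proof}

\subsubsection{Proof for Theorem~\ref{thm:trained}, Corollary~\ref{cor:clt} and Proposition~\ref{prop:shared}}
\label{app:trained}

\begin{proof}[Proof for Theorem~\ref{thm:trained}]
Again assume $u\le N$. For integers $j\ge1$, let
\[
\Gcal_j=\{F_\omega:R|\omega|\le e^j\},\qquad\Fcal_j=\{f_{\nu,\xi}:\nu\in\R^r,\ R|\xi|\le e^j\}.
\]
A Euclidean ball of radius $b$ in dimension at most $2p$ has an $s$-net with at most $(1+2b/s)^{2p}$ points. By (\ref{eq:lip}), we can cover $\Gcal_j$ using an $\eps/R$-net of frequencies. We cover $\Fcal_j$ using an $\eps/(4R)$-net of residuals, and applying Proposition~\ref{prop:entropy} with radius $\eps/2$ at each net point. This gives
\begin{equation}
\label{eq:shells}
\log\Ncal(\eps,\Gcal_j)\le Cpj/\eps,\qquad\log\Ncal(\eps,\Fcal_j)\le C(H+pj)/\eps .
\end{equation}
Apply Lemma~\ref{lem:chain} to each class. The variable $Y$ of a class with index $j$ exceeds $u+j+\log6$ with probability at most $e^{-u-j}/2$. These probabilities sum to less than $e^{-u}$. Outside the union of these events, for all $j$,
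\[
\sup_{G\in\Gcal_j}\|(P_n-P)G\|^2\le\frac{C(pj+u)}N,\qquad\sup_{f\in\Fcal_j}|(P_n-P)f|^2\le\frac{C(H+pj+u)}N .
\]
Take $j=\lceil\log(e+R|\omega|)\rceil$ in the first bound and $j=\lceil\log(e+R|\xi|)\rceil$ in the second. We get $NV_\omega^2\le C(L(\omega)+u)$ and $NW_\xi^2\le C(H+L(\xi)+u)$. Claim~\ref{claim:hoeffding} now gives the pointwise bound, as in the proof for Theorem~\ref{thm:main}. That bound is concave in the pair $(L(\omega),L(\xi))$, so the statement for $Q$ follows from Jensen's inequality.
\end{proof}

\begin{proof}[Proof for Corollary~\ref{cor:clt}]
The class $\{f_\omega:\omega\in\Omega\}$ lies in some $\Fcal_j$. A supremum-norm ball of radius $\eps$ is a bracket of width $2\eps$. By (\ref{eq:shells}), the square root of the $L^2(P)$ bracketing entropy is therefore integrable at zero. Every class with this property is $P$-Donsker \citep[Theorem~19.5]{vdv1998}, which proves the first assertion. The quantity in the second assertion is $\sqrt n\sup_{Q\in\Qcal_n}|\int r_n\,dQ|$. For each fixed $u$, (\ref{eq:rem}) shows that it is $o(1)$ with probability at least $1-e^{-u}$.
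\end{proof}

\begin{proof}[Proof for Proposition~\ref{prop:shared}]
We index stationary frequencies by $\nu\in\R$. Put $\ell(\nu)=\min\{1,\log(e+t_{\max}|\nu|)/N\}$. Theorem~\ref{thm:trained} with $p=1$ and $\xi=0$, together with $|\Ah-A|\le2$, shows that with probability at least $1-e^{-u}$, for all $g$,
\begin{equation}
\label{eq:sh1}
|\Ah(Q^g_m)-A(Q^g_m)|\le C\sqrt{(H+u)/N}+C\int\ell\,dQ_m^g .
\end{equation}
By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart1990}, with probability at least $1-2e^{-u}$ the empirical and true laws of the $\zeta_j$ differ by at most $\sqrt{u/(2m)}$ on every half-line. The preimage of a half-line under a monotone map is a half-line, the empty set or $\R$. So the same bound holds for $Q_m^g$ and $Q^g$, for all monotone $g$ at once. Integration by parts gives
\begin{equation}
\label{eq:sh2}
\Big|\int h\,d(Q_m^g-Q^g)\Big|\le\sqrt{\frac u{2m}}\int|h'|
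\end{equation}
for every bounded, locally absolutely continuous $h$.

We have $\int|\ell'|\le2$. The function $\mu(\nu)=P[e^{i\nu t}\psi]$ has derivative $P[it\,e^{i\nu t}\psi]$. Plancherel's identity gives $\int\|\mu\|^2\le2\pi\int\rho^2$ and $\int\|\mu'\|^2\le2\pi t_{\max}^2\int\rho^2$. Hence
\[
\int|A'|\le2\int\|\mu\|\,\|\mu'\|\le4\pi\chi .
\]
Apply (\ref{eq:sh2}) to $h=\ell$ and to $h=A$, and combine the results with (\ref{eq:sh1}). The proposition follows because $\chi\ge1$ and, by Jensen's inequality, $\int\ell\,dQ^g\le\log(e+t_{\max}\sigma_g)/N$.
\end{proof}

\subsection{Supplementary material for Section~\ref{sec:lower}}
\label{app:lower}

\begin{proof}[Proof for Theorem~\ref{thm:lower}]
We hide a weak oscillation at one of $J$ frequencies in the density of the timestamps. Three versions of this construction give the three parts of the bound.

\textbf{Parameters.} Choose $\kappa\ge4$, depending only on $a$ and $\beta$, such that $(100(8J)^\beta/a)^2\le J^\kappa$ for all $J\ge4$. Set $D_0=\kappa\log4$. For a budget $\Gamma\ge D_0$, specified below, let
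\[
J=\lfloor e^{\Gamma/\kappa}\rfloor\ge4,\qquad\alpha=\min\Big\{1,\sqrt{\frac{\log J}{2n}}\Big\}.
\]
Since $\lfloor s\rfloor\ge\sqrt s$ for $s\ge4$, we have
\begin{equation}
\label{eq:alpha}
J^\kappa\le e^\Gamma,\qquad\alpha^2\ge\min\{1,\Gamma/(4\kappa n)\}.
\end{equation}

\textbf{The data distributions.} Write $t=1+s$ with $s\in[-1,1]$. The tent density $\Lambda(s)=(1-|s|)_+$ has Fourier transform $h(\nu)=(\sin(\nu/2)/(\nu/2))^2$. The function $h$ is nonnegative, it is Lipschitz with constant $\int|s|\Lambda(s)\,ds=1/3$, and $h(2\pi j)=\mathbf 1\{j=0\}$ for integers $j$. For $\eta\in(0,1]$ and $l=1,\dots,J$, define the probability densities
\[
\rho_0(s)=\frac{\Lambda(s/\eta)}{2\eta}+\frac{\Lambda(s)}2,\qquad\rho_l(s)=\rho_0(s)+\frac\alpha2\Lambda(s)\cos(2\pi ls).
\]
Let $P^{(l)}$ be the corresponding laws of $t$, and $A_l$ the corresponding functionals. Since $2\rho_l\le3/\eta$ and $\rho_0\ge\Lambda/2$,
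\begin{equation}
\label{eq:HKL}
H(P^{(l)})\le1+\log(3/\eta),\qquad\KL(P^{(l)}\|P^{(0)})\le\int\frac{(\rho_l-\rho_0)^2}{\rho_0}\le\frac{\alpha^2}2 .
\end{equation}
The Fourier transform of $\rho_l$ is $\varphi_l=\varphi_0+\alpha b_l$, where
\[
\varphi_0(\nu)=\frac{h(\eta\nu)+h(\nu)}2,\qquad b_l(\nu)=\frac{h(\nu-2\pi l)+h(\nu+2\pi l)}4 .
\]
Thus $0\le\varphi_0\le\varphi_l\le1$. The function $b_l$ is $\frac16$-Lipschitz, and $b_l(2\pi j)=\frac14\mathbf 1\{l=j\}$ for $j\ge0$. Put $w=1/100$. For distinct $j,l\in\{1,\dots,J\}$ we obtain
\begin{equation}
\label{eq:sep}
\varphi_j-\varphi_l\ge\frac\alpha5\ \text{ on }[2\pi j,2\pi j+2w],\qquad|\varphi_j-\varphi_l|\le\frac\alpha{600}\ \text{ on }[0,w].
\end{equation}
The characteristic function of $t$ is $e^{i\nu}\varphi_l(\nu)$, so
\begin{equation}
\label{eq:q}
A_l(\omega)=q\big(\varphi_l(\omega_1),\varphi_l(\omega_2)\big),\qquad q(\lambda_1,\lambda_2)=\frac{\lambda_1^2+\lambda_2^2+2\lambda_1\lambda_2\cos\xi}4 .
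\end{equation}

\textbf{Reduction to testing.} Suppose that $Q^1,\dots,Q^J\in\Qcal$ satisfy
\begin{equation}
\label{eq:Delta}
A_j(Q^j)-A_l(Q^j)\ge\Delta\qquad\text{for all }l\ne j .
\end{equation}
Then an estimator with error below $\Delta/2$ at all the $Q^j$ identifies the index of the data distribution. Let this index be uniform on $\{1,\dots,J\}$. By (\ref{eq:HKL}), its mutual information with the sample is $I\le n\alpha^2/2\le\frac14\log J$. By Fano's inequality, every test errs with probability at least $1-(I+\log2)/\log J\ge1/4$. So under some $P^{(l)}$, the estimator has error at least $\Delta/2$ with probability at least $1/4$.

Each $Q^j$ below is a product measure in $(\nu,\xi)$. Each factor is uniform on an interval of length $w$ inside $[0,2\pi J+w]$, except that in case (i) the second factor is the point mass at zero. The density of each factor with respect to the corresponding factor of $S$ is at most $100(8J)^\beta/a$. By (\ref{eq:alpha}), both $dQ^j/dS$ and $dQ^j_\xi/dS_\xi$ are therefore at most $e^\Gamma$.

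\textbf{The second-order term.} Take $\Gamma=\bar D$ and $\eta=1$. Then $H\le1+\log3\le\bar H$. Under $Q^j$, let $\nu$ be uniform on $[2\pi j,2\pi j+w]$. Let $\xi=0$ in case (i), and let $\xi$ be uniform on $[0,w]$ in case (ii). In the latter case $dQ^j_\xi/dS_\xi\le100\cdot2^\beta/a\le e^{D_0}$. Hence $Q^j\in\Qcal$ in both cases.

On the support of $Q^j$, both frequencies lie in $[2\pi j,2\pi j+2w]$ and $\cos\xi\ge0$. By (\ref{eq:sep}) and (\ref{eq:q}),
\begin{equation}
\label{eq:gain}
A_j(\omega)-A_l(\omega)\ge\frac14\sum_{i=1}^2\big(\varphi_j(\omega_i)^2-\varphi_l(\omega_i)^2\big)\ge\frac{\alpha^2}{50}+\frac\alpha5\min_{i}\varphi_0(\omega_i).
\end{equation}
So (\ref{eq:Delta}) holds with $\Delta=\alpha^2/50\ge c\min\{1,\bar D/n\}$.

\textbf{The entropy term.} Take $\Gamma=\min\{\bar D,\bar H\}$ and $\eta=1/(7J)$, and define the $Q^j\in\Qcal$ in the same way. By (\ref{eq:HKL}),
\[
H\le1+\log(21J)\le4\log J\le\Gamma\le\bar H .
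\]
On the support of $Q^j$ we have $0\le\eta\omega_i\le1$, and so $\varphi_0(\omega_i)\ge h(\eta\omega_i)/2\ge1/3$. By (\ref{eq:gain}), condition (\ref{eq:Delta}) holds with
\[
\Delta=\alpha/15\ge c\min\Big\{1,\sqrt{\min\{\bar D,\bar H\}/n}\Big\}.
\]

\textbf{The gap term.} This step is needed only in case (ii). Take $\Gamma=\bar D_\xi\le\bar D$ and $\eta=1$. Under $Q^j$, let $\nu$ be uniform on $[0,w]$ and $\xi$ uniform on $[2\pi j,2\pi j+w]$. Then $Q^j\in\Qcal$ and $H\le\bar H$.

On the support of $Q^j$ we have $\omega_1\in[0,w]$, $\omega_2\in[2\pi j,2\pi j+2w]$ and $\varphi_j(\omega_1)\cos\xi\ge(1-w/3)\cos w\ge0.9$. We pass from $A_j(\omega)$ to $A_l(\omega)$ in (\ref{eq:q}) by changing one argument at a time. By (\ref{eq:sep}), replacing $\varphi_j(\omega_2)$ with $\varphi_l(\omega_2)$ lowers $q$ by at least $\frac12\cdot0.9\cdot\frac\alpha5=0.09\alpha$. Replacing $\varphi_j(\omega_1)$ with $\varphi_l(\omega_1)$ then changes $q$ by at most $\alpha/600$, because $|\partial q/\partial\lambda_1|\le1$ on $[0,1]^2$. So (\ref{eq:Delta}) holds with
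\[
\Delta=\alpha/15\ge c\min\Big\{1,\sqrt{\bar D_\xi/n}\Big\}.
\]

Finally, $\min\{\bar D,\bar H+\bar D_\xi\}\le\min\{\bar D,\bar H\}+\bar D_\xi$. The largest of the values of $\Delta$ obtained above is therefore at least a constant multiple of the rate in the theorem, with a constant that depends only on $\kappa$.
\end{proof}

\end{document}
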